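# A Short Convergence Proof for Federated Learning with Client-level Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCM is a federated learning algorithm that mixes a server momentum into every local gradient step. Xu, Wang, Wang and Yao proved convergence rates for it under partial participation, for strongly convex, general convex and non-convex losses. In this paper, we give a short, self-contained proof of their theorem with explicit constants. We compare each client with the path it would follow under the momentum alone. The momentum then cancels from the client drift, and one triangle inequality, used twice, replaces their drift recursion, second-moment expansion and joint induction. We also show that the general convex rate must depend on the smoothness constant, which the original statement does not display.

## 1 Introduction

Federated learning trains a shared model on data that remain with many clients [McMahan et al., 2017]. In each round, a few clients take several gradient steps and a server combines the results. FedCM [Xu et al., 2021] steers these steps with a moving average of earlier gradients. Its convergence theorem covers three classes of losses, any number of sampled clients, and any momentum parameter $\alpha\in(0,1]$.

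The length of the original proof comes mainly from two difficulties.

**Circular Estimates.** Client drift is measured from the server model, so its bound involves the momentum. The momentum is bounded through the averaged client gradients, and their bound involves the drift again. A joint induction over rounds is needed to close this circle.

**Separate Moment Calculations.** The drift is controlled by unrolling a recursion over local steps. The averaged gradient is controlled by a different calculation, which expands its second moment in the sampling indicators.

Both difficulties disappear with a different reference point. Within a round, the momentum moves all clients along the same straight line, and that line is known before the clients are sampled. A client's distance from its position on the line is a multiple of the norm of a sum of its own stochastic gradients. The server's averaged gradient is a sum of the same kind over $S$ clients. One estimate therefore bounds both, and the momentum does not appear in it.

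**Contributions.**

1. We prove all three cases of the FedCM theorem from the update identities and a single moment lemma. No outside convergence result is used.
2. We obtain explicit constants for a whole interval of local learning rates. The exponential term in the original strongly convex rate is not needed.
3. We clarify two points in the original statement: the role of $L$ in the general convex rate, and the meaning of bounded gradients under strong convexity.

## 2 Related works

The closest work is Xu et al. [2021], to whom the algorithm and the theorem are due. Theirs is the only proof of the full statement that we know. Cheng et al. [2024] study the same algorithm under the name FedAvg-M. They obtain a sharper non-convex rate without bounds on gradients or heterogeneity, for full participation and a tuned momentum parameter. Zaccone et al. [2025] extend that result to a generalized momentum under cyclic participation. These results do not cover the present combination of uniform sampling, arbitrary $\alpha$ and convex losses.

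Most of our tools are standard. The extrapolated sequence $z_t$ comes from analyses of the heavy-ball method [Ghadimi et al., 2015; Yang et al., 2016]. Treating it as SGD with gradients taken at nearby points is perturbed iterate analysis [Mania et al., 2017; Stich, 2019]. Like Xu et al., we follow Karimireddy et al. [2020b] for the three-point convexity inequality, the weighted telescoping sum and the balancing of step sizes. What we add is the reference path, and the resulting common estimate for drift and averaged gradient. Appendix A discusses neighbouring ideas.

## 3 Preliminaries

### 3.1 Notations and Problem Formulation

Write $[n]=\{0,\dots,n-1\}$. There are $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$, and the objective is
$$f(x)=\frac1N\sum_{i\in[N]}f_i(x).$$
Let $x^*$ be a minimizer and $f^*=f(x^*)$. For the initial point $x_0$, put $D=\|x_0-x^*\|^2$ and $F=f(x_0)-f^*$. We assume $F>0$, since otherwise it suffices to stay at $x_0$.

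For a random vector $X$, we write
$$\|X\|_{\mathbb E}=\big(\mathbb E\|X\|^2\big)^{1/2}.$$
This is a norm, so it obeys the triangle inequality.

## 4 Algorithm

This section recalls FedCM and introduces the reference path.

### 4.1 FedCM algorithm

**Algorithm 1 (FedCM; Xu et al., 2021).** The inputs are $x_0$, a parameter $\alpha\in(0,1]$, learning rates $\eta_l,\eta_g$, and positive integers $K,T$ and $S\le N$. Set $\Delta_0=0$. In round $t\in[T]$:

1. Draw clients $i_0,\dots,i_{S-1}$ uniformly without replacement, independently of the past.
2. Each drawn client $i$ starts at $x^t_{i,0}=x_t$. For $k\in[K]$, it computes a stochastic gradient $g^t_{i,k}$ of $f_i$ at $x^t_{i,k}$ from a fresh independent minibatch, and sets
$$x^t_{i,k+1}=x^t_{i,k}-\eta_l\big(\alpha g^t_{i,k}+(1-\alpha)\Delta_t\big).$$
3. The server sets
$$\Delta_{t+1}=\frac1{\eta_lKS}\sum_{j\in[S]}(x_t-x^t_{i_j,K}),\qquad x_{t+1}=x_t-\eta_g\Delta_{t+1}.$$

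With $x_{-1}=x_0$, define
$$\tilde\Delta_t=\frac1{KS}\sum_{j\in[S],\,k\in[K]}g^t_{i_j,k},\qquad z_t=x_t+\frac{1-\alpha}{\alpha}(x_t-x_{t-1})=x_t-\frac{1-\alpha}{\alpha}\eta_g\Delta_t.$$
The following identities also appear in Xu et al. [2021].

**Lemma 1.** *We have $\Delta_{t+1}=\alpha\tilde\Delta_t+(1-\alpha)\Delta_t$ and $z_{t+1}=z_t-\eta_g\tilde\Delta_t$.*

*Proof.* Summing the local steps gives the first identity. Substituting it into $z_{t+1}=x_t-\frac{\eta_g}{\alpha}\Delta_{t+1}$ gives the second. ∎

### 4.2 Discussions

Deleting the gradient term from the local update leaves the path
$$y^t_k=x_t-k\eta_l(1-\alpha)\Delta_t,$$
which is determined before round $t$ begins. Directly from the definitions,
$$x^t_{i,k}-y^t_k=-\alpha\eta_l\sum_{k'<k}g^t_{i,k'},\qquad y^t_k-z_t=(1-\alpha)\Big(\frac{\eta_g}{\alpha}-k\eta_l\Big)\Delta_t.\tag{1}$$
The first identity has no momentum term. We can therefore bound the drift first, then $\tilde\Delta_t$, and then $\Delta_t$, without returning to an earlier estimate.

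## 5 Convergence analysis

We use the assumptions of Xu et al. [2021]. Each is stated for all $x,y\in\mathbb R^d$ and $i\in[N]$.

**Assumption 1 (Convexity).** $f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac\mu2\|y-x\|^2$, where $\mu\ge0$.

**Assumption 2 (Smoothness).** $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.

**Assumption 3 (Bounded gradient).** $\|\nabla f(x)\|\le G$.

**Assumption 4 (Gradient noise).** A stochastic gradient $g$ of $f_i$ at $x$ satisfies $\mathbb Eg=\nabla f_i(x)$ and $\mathbb E\|g-\nabla f_i(x)\|^2\le\sigma_l^2$.

**Assumption 5 (Bounded heterogeneity).** $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

The constants of the original theorem are
$$C_1=\sigma_l^2+K\Big(1-\frac SN\Big)\sigma_g^2+KSG^2,\qquad C_2=\alpha\Big(\frac{\sigma_l^2}K+\sigma_g^2+G^2\Big).$$
They enter the rates through
$$V=\frac{C_1+C_2}{KS},\qquad W=\frac{C_1+KSC_2}{\alpha^2KS}.$$

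**Theorem 1.** *Suppose Assumptions 2–5 hold, and let $\alpha\in(0,1]$ and $T\ge1$. In each case below there is an explicit $\eta_g>0$ such that the bound holds for every $\eta_l$ satisfying*
$$0<K\eta_l\le\min\Big\{\frac{\eta_g}{\alpha},\ \frac1{2L\sqrt{\alpha KS}}\Big\}.\tag{2}$$

1. ***Strongly convex:*** *Under Assumption 1 with $\mu>0$, let $w_t\propto(1-\mu\eta_g/2)^{-t-1}$ sum to one over $[T]$, and let $\ell=\ln(T+1)$. Then*
$$\mathbb Ef\Big(\sum_{t\in[T]}w_tz_t\Big)-f^*\le\frac{9\ell V}{\mu T}+\frac{196\,\ell^2LW}{\mu^2T^2}.$$

2. ***General convex:*** *Under Assumption 1 with $\mu=0$,*
$$\mathbb Ef\Big(\frac1T\sum_{t\in[T]}z_t\Big)-f^*\le5\sqrt{\frac{DV}T}+50\sqrt[3]{\frac{LD^2W}{T^2}}.$$

3. ***Non-convex:*** *Without Assumption 1,*
$$\frac1T\sum_{t\in[T]}\mathbb E\|\nabla f(z_t)\|^2\le10\sqrt{\frac{LFV}T}+100\sqrt[3]{\frac{L^2F^2W}{T^2}}.$$

Appendix B contains the proof.

Substituting $V$ and $W$ gives the three rates of Xu et al., whose $\mathcal O$-notation hides logarithms. Their strongly convex bound has an additional term $\mu De^{-T/2}$.

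Their general convex bound is printed without $L$ under the cube root. Their proof produces this factor too, because its one-round inequality contains $L\eta_g^2/\alpha^2$. The printed $\mathcal O$ must therefore be read as absorbing $L^{1/3}$. Appendix C shows that the bound is false if its constant is required to be independent of $L$.

A strongly convex function on $\mathbb R^d$ cannot have bounded gradients (see Nguyen et al. [2018]), so the hypotheses of case 1 are incompatible when read literally. Our proof does not exploit this. It uses Assumption 3 only through $\|\nabla f(y^t_k)\|_{\mathbb E}\le G$, and the learning rates in case 1 do not depend on $G$. Case 1 thus holds without Assumption 3 if $G$ denotes the finite number $\max_{t\in[T],k\in[K]}\|\nabla f(y^t_k)\|_{\mathbb E}$.

## 6 Conclusion

We have proved the convergence theorem of FedCM by measuring client drift from the momentum-only path. With this choice, the drift and the averaged gradient are the one-client and $S$-client cases of the same inequality. The rest is the usual analysis of SGD. The same choice may help with other methods that add a common, fixed vector to the local steps of a round.

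## Appendix A Additional related works

**FedGBO and FedMIM.** Mills et al. [2021] analyse a closely related method on non-convex losses. They assume bounded client gradients and import a drift bound from Karimireddy et al. [2020a]. Like Cheng et al. [2024], they observe that a shared momentum keeps clients close together; the first identity in (1) is an exact form of this observation. Liu et al. [2023] treat a multi-step extension of FedCM for non-convex and Polyak–Łojasiewicz losses.

**DOMO and FedACG.** Xu and Huang [2022] and Kim et al. [2024] shift the clients' starting point along the server momentum as part of their algorithms. Xu and Huang, like Stich [2019], measure drift from the average local model, where a common shift also cancels. That average depends on the randomness of the current round. The path $y^t_k$ does not, which lets us apply the sampling variance formula to it directly.

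## Appendix B Proofs

All iterates are square integrable, because the gradients grow at most linearly and the noise has finite variance.

### B.1 Preliminary lemma

**Lemma 2.** *Under Assumptions 2–5 and (2), for all $t\in[T]$, $j\in[S]$ and $k\in[K]$,*
$$\|\tilde\Delta_t\|_{\mathbb E}\le\sqrt{8V},\qquad\|x^t_{i_j,k}-z_t\|_{\mathbb E}\le7\eta_g\sqrt W.$$

*Proof.* Fix $t$, omit it from superscripts, and put $\delta=\max_{j\in[S],k\in[K]}\|x_{i_j,k}-y_k\|_{\mathbb E}$. We claim that for every fixed $J\subseteq[S]$ of size $s\ge1$ and every $m\le K$,
$$\Big\|\frac1{Ks}\sum_{j\in J,\,k<m}g_{i_j,k}\Big\|_{\mathbb E}\le B_s+L\delta,\qquad B_s:=G+\sigma_g\sqrt{\frac2s\Big(1-\frac sN\Big)}+\frac{\sigma_l}{\sqrt{Ks}}.\tag{3}$$
To see this, apply the triangle inequality to the decomposition
$$g_{i,k}=\nabla f(y_k)+\underbrace{\nabla f_i(y_k)-\nabla f(y_k)}_{u_{i,k}}+\underbrace{g_{i,k}-\nabla f_i(x_{i,k})}_{\text{noise}}+\underbrace{\nabla f_i(x_{i,k})-\nabla f_i(y_k)}_{\text{drift}}.$$
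The first part contributes at most $G$, and the drift at most $L\delta$. The noise terms are martingale differences, hence orthogonal, and contribute at most $\sigma_l/\sqrt{Ks}$.

For the remaining part, fix $k$ and condition on the earlier rounds. The $u_{i,k}$, $i\in[N]$, are then fixed vectors with sum zero and mean square $\tau^2\le\sigma_g^2$. They vanish if $N=1$. Otherwise, two distinct draws have expected inner product $-\tau^2/(N-1)$. The average of $s$ draws therefore has mean square
$$\frac{\tau^2}s\cdot\frac{N-s}{N-1}\le\frac2s\Big(1-\frac sN\Big)\sigma_g^2.$$
This proves (3). By Cauchy–Schwarz, $B_1\le2\sqrt{C_2/\alpha}$ and $B_S\le2\sqrt{C_1/(KS)}$.

*One client.* By (1) and (3) with $s=1$, we have $\delta\le\alpha K\eta_l(B_1+L\delta)$. Condition (2) implies $\alpha K\eta_lL\le\frac12$, so
$$\delta\le4K\eta_l\sqrt{\alpha C_2}\le\min\Big\{4\eta_g\sqrt W,\ \frac2L\sqrt{\frac{C_2}{KS}}\Big\}.$$
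The last step uses the two bounds in (2), together with $C_2/\alpha\le W$.

*All sampled clients.* By (3) with $s=S$ and $m=K$,
$$\|\tilde\Delta_t\|_{\mathbb E}\le2\sqrt{\frac{C_1}{KS}}+2\sqrt{\frac{C_2}{KS}}\le\sqrt{8V}.$$

This holds in every round. By Lemma 1, $\Delta_t$ is a convex combination of $0,\tilde\Delta_0,\dots,\tilde\Delta_{t-1}$, so $\|\Delta_t\|_{\mathbb E}\le\sqrt{8V}$ as well. Finally, (1), (2) and $V\le\alpha^2W$ give
$$\|x_{i_j,k}-z_t\|_{\mathbb E}\le\delta+\frac{\eta_g}{\alpha}\sqrt{8V}\le7\eta_g\sqrt W.\qquad∎$$

### B.2 Proof of the main theorem

Write $\eta=\eta_g$, and use the following notation.

| | $a_t$ | $b_t$ | $\rho$ |
|---|---|---|---|
| Cases 1 and 2 | $\mathbb Ef(z_t)-f^*$ | $\frac12\mathbb E\Vert z_t-x^*\Vert^2$ | $1-\mu\eta/2$ |
| Case 3 | $\frac1{2L}\mathbb E\Vert\nabla f(z_t)\Vert^2$ | $\frac1L(\mathbb Ef(z_t)-f^*)$ | $1$ |

**One round.** We show that in all three cases
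$$a_t\le\frac{\rho b_t-b_{t+1}}\eta+4\eta V+49\eta^2LW.\tag{4}$$

Choose $(j,k)$ uniformly from $[S]\times[K]$, independently of the algorithm, and put $i=i_j$ and $q=x^t_{i,k}$. Then $i$ is uniform on $[N]$ and independent of $z_t$. Lemma 2 gives $\mathbb E\|q-z_t\|^2\le49\eta^2W$. By Assumption 4, every square-integrable $p$ determined before round $t$ satisfies
$$\mathbb E\langle\nabla f_i(q),p\rangle=\mathbb E\langle\tilde\Delta_t,p\rangle.\tag{5}$$

*Cases 1 and 2.* Expanding at $q$, bound $f_i(z_t)$ above by smoothness and $f_i(x^*)$ below by convexity:
$$\begin{aligned}f_i(z_t)-f_i(x^*)&\le\langle\nabla f_i(q),z_t-x^*\rangle+\frac L2\|q-z_t\|^2-\frac\mu2\|q-x^*\|^2\\&\le\langle\nabla f_i(q),z_t-x^*\rangle+L\|q-z_t\|^2-\frac\mu4\|z_t-x^*\|^2.\end{aligned}$$
The second line uses $\|q-x^*\|^2\ge\frac12\|z_t-x^*\|^2-\|q-z_t\|^2$ and $\mu\le L$. Taking expectations and applying (5) gives (4), because Lemmas 1 and 2 yield
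$$\mathbb E\langle\tilde\Delta_t,z_t-x^*\rangle=\frac{b_t-b_{t+1}}\eta+\frac\eta2\mathbb E\|\tilde\Delta_t\|^2\le\frac{b_t-b_{t+1}}\eta+4\eta V.$$

*Case 3.* By (5), smoothness and Young's inequality,
$$\begin{aligned}\mathbb E\|\nabla f(z_t)\|^2&=\mathbb E\langle\tilde\Delta_t,\nabla f(z_t)\rangle+\mathbb E\langle\nabla f_i(z_t)-\nabla f_i(q),\nabla f(z_t)\rangle\\&\le\mathbb E\langle\tilde\Delta_t,\nabla f(z_t)\rangle+\frac{L^2}2\mathbb E\|q-z_t\|^2+\frac12\mathbb E\|\nabla f(z_t)\|^2.\end{aligned}$$
Moving the last term to the left and dividing by $L$ gives (4), because smoothness of $f$ and Lemmas 1 and 2 yield
$$\mathbb E\langle\tilde\Delta_t,\nabla f(z_t)\rangle\le\frac{\mathbb Ef(z_t)-\mathbb Ef(z_{t+1})}\eta+4\eta LV.$$

**Summation.** The choices of $\eta$ below give $0<\rho\le1$. Put $Z=\sum_{t\in[T]}\rho^{-t-1}$ and $w_t=\rho^{-t-1}/Z$. Since $b_T\ge0$, inequality (4) telescopes to
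$$\sum_{t\in[T]}w_ta_t\le\frac{b_0}{\eta Z}+4\eta V+49\eta^2LW.\tag{6}$$
In cases 1 and 2, Jensen's inequality shows that the left side is at least $\mathbb Ef(\sum_tw_tz_t)-f^*$.

*Cases 2 and 3.* Here $\rho=1$ and $Z=T$. With
$$\eta=\min\Big\{\sqrt{\frac{b_0}{VT}},\ \sqrt[3]{\frac{b_0}{LWT}}\Big\},$$
the right side of (6) is at most $5\sqrt{b_0V/T}+50\sqrt[3]{Lb_0^2W/T^2}$. Case 2 follows from $b_0=D/2$. Case 3 follows from $b_0=F/L$ after multiplying by $2L$.

*Case 1.* Take $\eta=\frac2\mu(1-e^{-\ell/T})\le\frac{2\ell}{\mu T}$. Then $\rho^{-T}=T+1$, and
$$\eta Z=\eta\,\frac{\rho^{-T}-1}{1-\rho}=\frac{2T}\mu.$$
Strong convexity and $x_0=y^0_0$ give $\mu^2D\le\|\nabla f(x_0)\|^2\le G^2\le V$. The right side of (6) is therefore at most
$$\frac V{4\mu T}+\frac{8\ell V}{\mu T}+\frac{196\,\ell^2LW}{\mu^2T^2}.$$
Since $\ell\ge\ln2>\frac14$, this completes the proof. ∎

## Appendix C The smoothness constant in the general convex rate

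This example is not used in the proof. It shows that $L$ cannot be deleted from case 2, whatever the learning rates.

Let $N=S=K=1$, $T\ge2$, $\alpha=T^{-3}$ and $L=T^6$. Let $h(u)=u^2/2$ for $|u|\le1$, and $h(u)=|u|-\frac12$ otherwise. On $\mathbb R^2$, take
$$f(u,v)=L\big(h(u)+h(v)\big)\ge L(|u|+|v|-1),\qquad x_0=(2,4).$$
The stochastic gradient in round $t$ is $\nabla f(x_t)+L\varepsilon_t(1,1)$, where the $\varepsilon_t$ are independent uniform signs.

All five assumptions hold with $\mu=\sigma_g=0$ and $G^2=\sigma_l^2=2L^2$. Moreover $f^*=0$, $D=20$, $V\le8L^2$ and $W\le8L^3$. With $L$ deleted from the cube root, the bound in case 2 would be $O(L/\sqrt T)$.

We show instead that $\bar z=\frac1T\sum_{t\in[T]}z_t$ always satisfies $\mathbb Ef(\bar z)\ge L$. Since $K=1$, the value of $\eta_l$ has no effect.

- Suppose $L\eta_g\ge T$. We have $\bar z=p-\varepsilon_{T-2}(L\eta_g/T)(1,1)$, with $p$ independent of $\varepsilon_{T-2}$. Each coordinate of $\bar z$ thus has expected absolute value at least $1$, and $\mathbb Ef(\bar z)\ge L$.
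- Suppose $L\eta_g\le T$. By Lemma 1, each coordinate of $\Delta_t$ is at most $2L\alpha t$ in absolute value. For $t<T$, each coordinate of $x_t$ has therefore moved by at most $L\eta_g\alpha\,t(t+1)\le1$, and is still at least $1$. Hence every $\tilde\Delta_t$ is a multiple of $(1,1)$. The coordinates of $\bar z$ then differ by $2$, and $f(\bar z)\ge L$.

The error exceeds the bound without $L$ by a factor of order at least $\sqrt T$. All parameters are polynomial in $T$ or $1/T$, so logarithmic factors cannot close this gap.
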